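# Preference-based Pure Exploration with an Unknown Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference-based pure exploration asks for the Pareto optimal arms of a $K$-armed bandit whose $L$-dimensional rewards are ordered by a cone. Existing results take this cone as input. We remove that assumption. The learner knows only that more is better in each objective, and may ask an expert to compare pairs of outcomes. We determine the exchange rate between these comparisons and reward samples. To stay within a factor $\rho$ of the optimal known-cone sample complexity at high confidence,
$$\exp\big(\Theta(L\rho^{-2}\log\rho)\big)$$
comparisons are necessary and sufficient. This holds for every $\rho$ between a constant and order $\sqrt{L/\log K}$, up to a factor polylogarithmic in the gap. Thus a constant factor requires exponentially many comparisons, and polynomially many give a factor $\tilde\Theta(\sqrt L)$. The lower bound is information-theoretic, and the $\tilde\Omega(\sqrt L)$ loss persists for cones with only $O(L^2)$ facets. The matching algorithm never reconstructs the cone, and its expected number of comparisons is bounded independently of the confidence level.

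## 1 Introduction

A clinical trial with several endpoints draws on two scarce resources. Patients reveal what each treatment does. Experts say which gains in one endpoint justify which losses in another. The bandit literature has studied the first resource closely and has mostly treated the second as free.

Shukla and Basu (2024) formalise such trials as Preference-based Pure Exploration (**PrePEx**). Each arm yields a noisy reward vector, the experts' judgement is a convex cone $\mathcal C\subset\mathbb R^L$, and the learner must return the Pareto optimal arms with probability $1-\delta$. When $\mathcal C$ is known, the optimal number of samples is asymptotically $\mathcal T_{M,\mathcal C}\log(1/\delta)$. The characteristic time $\mathcal T_{M,\mathcal C}$ depends on the means $M$ and on the geometry of the cone.

An expert, however, can rarely write down a cone. She can say whether one outcome is at least as good as another. A learner that relies on such answers must allow for every cone consistent with them. This shrinks the margins it can trust and raises the number of patients it needs. We therefore ask:

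*How many comparisons does it take to explore almost as efficiently as if the preference cone were known?*

We answer this question for Gaussian rewards and cones that contain the positive orthant.

**1. Lower Bound.** An algorithm that makes at most $(16L/a)^a$ comparisons can lose a factor $\Omega(\sqrt{L/a})$ in samples, already with two arms (Theorem 3.1). With polynomially many comparisons, the loss is $\tilde\Omega(\sqrt L)$ even for cones with $O(L^2)$ facets (Theorem 3.2). Moreover, $\Omega(K^2)$ comparisons can be necessary however many samples are drawn (Proposition 3.3).

**2. Algorithm Design.** We propose Preference Elicit-and-Verify (PreEV). To certify that one arm dominates another, it asks whether dominance survives a loss in at most $a$ objectives, or an equal loss in all of them. Our main geometric result is that the answers preserve the distance to the whole alternative set up to a factor of order $(L/a)^{1/4}$, once $a\ge\log(4K)$ (Lemma 4.1 and Theorem 4.3).

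**3. Sample Complexity Analysis.** For such $a$, PreEV loses a factor $O(\sqrt{L/a})$ in samples and makes $(8L/a)^{O(a)}$ comparisons, up to logarithms of the gap (Theorem 5.1). This matches the lower bound (Corollary 5.2).

### 1.1 Related Works

Pareto set identification was introduced by Auer et al. (2016) and extended to cones by Ararat and Tekin (2023). Crepon et al. (2024) and Kone et al. (2025) give asymptotically optimal algorithms for the orthant. Shukla and Basu (2024) and Das et al. (2025) develop lower-bound tracking for general cones. Xue et al. (2026) prove matching asymptotic bounds for Gaussian rewards under any known order, following Garivier and Kaufmann (2016). All these works are given the order. To our knowledge, no trade-off between samples and comparisons was known when it is not given.

Preferences have been elicited in other models. Astudillo and Frazier (2020) learn a utility function, and hence a complete order, during Bayesian optimisation. Daskalakis et al. (2011) study selection in abstract partial orders. Har-Peled et al. (2021) classify points by querying a low-dimensional convex body, and Choo et al. (2026) search for a lottery acceptable to several agents. None of these works measures the loss against the known-cone sample complexity.

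The closest techniques come from oracle convex geometry. Polynomially many queries determine the inradius of a general convex body only within a factor of order $\sqrt{L/\log L}$ (Bárány and Füredi, 1987; Brieden et al., 2001). They determine a monotone submodular function everywhere only within $\tilde\Theta(\sqrt L)$ (Goemans et al., 2009). Samples scale with squared distances, so these results suggest a loss of about $L$. The true loss is its square root.

We borrow several ideas. Hiding a random set from an oracle is standard (Goemans et al., 2009). Balancing singletons against the full set appears in combinatorial auctions (Dobzinski et al., 2010). The random rescaling in Lemma 4.1 is a truncated form of precision sampling (Andoni et al., 2011). Exploring and then verifying follows Karnin (2016) and Chen et al. (2017).

## 2 Preference-based Pure Exploration with Comparisons

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. The all-ones vector is $\mathbf 1$, the indicator of a set $S$ is $\mathbf 1_S$, and the simplex is $\Delta_K$. Inequalities, floors, and the positive and negative parts $x_+,x_-$ act coordinatewise. Logarithms are natural.

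**Problem Formulation.** There are $K\ge2$ arms and $L\ge2$ objectives. Pulling arm $k$ returns an independent draw from $\mathcal N(M_k,I_L)$, where $M\in\mathbb R^{L\times K}$ is unknown. A known diagonal covariance reduces to this case by rescaling the objectives.

**Definition 2.1 (Monotone Cone).** A closed convex cone $\mathcal C$ is *monotone* if $\mathbb R^L_+\subseteq\mathcal C$ and $\mathcal C\cap(-\mathcal C)=\{0\}$.

We use repeatedly that $x\in\mathcal C$ and $x'\ge x$ imply $x'\in\mathcal C$.

**Definition 2.2 (Pareto Optimal Set and Gap).** Arm $j\ne i$ *dominates* arm $i$ if $M_j-M_i\in\mathcal C$. The set of undominated arms is $\mathcal P(M,\mathcal C)$. The *gap* of the instance is
$$\gamma\triangleq\sup\{\varepsilon\ge0:\ \mathcal P(M',\mathcal C)=\mathcal P(M,\mathcal C)\text{ whenever }\|M'-M\|_\infty\le\varepsilon\}.$$

When $\gamma>0$, it makes no difference whether arms with equal means are said to dominate each other. We bound sample complexity on instances with $0<\gamma\le1$. The second inequality is automatic for means in $[0,1]$.

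The cone is monotone and otherwise unknown. At any time the learner may show the expert two outcomes $x,x'\in\mathbb R^L$ and learn whether $x-x'\in\mathcal C$. We call this *asking* the vector $x-x'$. If the estimated means $\hat M$ affinely span $\mathbb R^L$, every such question is a comparison between the estimated outcomes $\hat M\pi$ and $\hat M\pi'$ of two policies. Let $N_k$ be the number of pulls of arm $k$, let $\tau=\sum_kN_k$, and let $Q$ be the number of comparisons.

**Definition 2.3 ($(1-\delta)$-correctness).** A possibly randomised algorithm is *$(1-\delta)$-correct* if, for every $M$ and every monotone $\mathcal C$, it stops with an answer other than $\mathcal P(M,\mathcal C)$ with probability at most $\delta$.

Our benchmark is the known-cone characteristic time,
$$\mathcal T_{M,\mathcal C}^{-1}\triangleq\max_{w\in\Delta_K}\ \inf_{M':\,\mathcal P(M',\mathcal C)\ne\mathcal P(M,\mathcal C)}\ \frac12\sum_{k}w_k\|M'_k-M_k\|^2 .\tag{1}$$
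Even when $\mathcal C$ is known, $\mathbb E[\tau]\ge\mathcal T_{M,\mathcal C}\log\frac1{2.4\delta}$, and this is attained as $\delta\to0$ (Garivier and Kaufmann, 2016; Xue et al., 2026). Shukla and Basu (2024) state their bound through scalarised rewards. We use the full-vector form (1) because it is the exact asymptotic optimum.

There are alternatives at $\|\cdot\|_\infty$-distance arbitrarily close to $\gamma$, and none closer. Using these, and uniform weights, in (1) gives
$$\frac{2}{L\gamma^2}\le\mathcal T_{M,\mathcal C}\le\frac{2K}{\gamma^2}.\tag{2}$$

**Definition 2.4 (Overhead).** A family of $(1-\delta)$-correct algorithms has *overhead* $\rho$ if $\limsup_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)\le\rho\,\mathcal T_{M,\mathcal C}$ on every instance with $0<\gamma\le1$.

## 3 Lower Bound on Sample Complexity

When the cone is unknown, an alternative instance may change the cone as well as the means. It may add any facet that the learner's questions are unlikely to reveal.

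**Theorem 3.1 (Lower Bound).** There is a universal constant $c_1\in(0,1)$ with the following property. For all $K,L\ge2$ there is an instance $(M,\mathcal C)$, with $\mathcal C$ polyhedral and $1/(3\sqrt L)\le\gamma\le1$, on which every $(1-\delta)$-correct algorithm satisfies
$$\mathbb E[Q]\le\Big(\frac{16L}{a}\Big)^{a}\quad\Longrightarrow\quad\mathbb E[\tau]\ge c_1\sqrt{\frac La}\;\mathcal T_{M,\mathcal C}\log\frac1{4\delta}$$
for every real $a\in[1,L]$ and every $\delta\le1/8$.

*Proof Intuition.* The expert accepts a gain in the last objective in return for losses of comparable Euclidean norm in the others. A second expert also caps the total loss on a random set $S$ of about $\sqrt{aL}$ objectives, at about $\sqrt a$ times the gain. A question that spreads its loss widely puts too little on $S$ to reach the cap. A question that concentrates its loss must guess about $a$ elements of $S$. So the two experts almost always agree. For the second one, however, a perturbation of squared norm about $a/|S|\approx\sqrt{a/L}$ changes the Pareto set.

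**Discussions.** (i) The bound holds for each $\delta\le1/8$, with unlimited computation, and even for an algorithm designed for this one instance. (ii) For known cones, the chance of being misled by noise decays exponentially with the number of samples. The chance of missing a facet does not depend on the samples at all, which is why the loss multiplies $\log(1/\delta)$.

### 3.1 Cones with Few Facets, and the Dependence on $K$

The cone in Theorem 3.1 is defined by exponentially many inequalities. One might hope that cones with short descriptions are easy to elicit. They are not, because several arms can jointly dominate a region much larger than any one of them does.

**Theorem 3.2 (Few Facets).** There is a universal constant $c_2>0$ with the following property. Let $L=K=2t^2$ for a sufficiently large integer $t$. There is an instance with $0<\gamma\le1$, whose cone has $O(L^2)$ facets, on which every $(1-\delta)$-correct algorithm satisfies
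$$\mathbb E[Q]\le q\quad\Longrightarrow\quad\mathbb E[\tau]\ge\frac{c_2\sqrt L}{\log q\,\log^2L}\;\mathcal T_{M,\mathcal C}\log\frac1{4\delta}$$
for all $q\ge2$ and $\delta\le1/8$. This holds even if correctness is required only for cones with $O(L^2)$ facets.

**Proposition 3.3 (Quadratically Many Comparisons).** For $L=4$ and every even $K$, there is a polyhedral instance with $\gamma>0$ on which every $(1-\delta)$-correct algorithm that stops almost surely has $\mathbb E[Q]\ge(1-2\delta)K^2/4$.

The proofs are in Appendix A.

## 4 Algorithm Design: PreEV

The learner needs only enough of the cone to certify that the Pareto set is constant near its current estimate. We first choose the questions and then give the algorithm.

### 4.1 Inner Approximation of the Cone

Fix an integer $a\in[L]$ and put
$$b\triangleq\max\{a,\log(4K)\},\qquad\rho_a\triangleq\frac{\sqrt{Lb}}{a}\ge1 .$$
The set of *probes* is
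$$\mathcal V_a\triangleq\{\mathbf 1\}\cup\{v\in\mathbb Z_{\ge0}^L\setminus\{0\}:\ v\text{ has at most }a\text{ nonzero entries and }\|v\|_1\le6L\}.$$
It has at most $\binom La\binom{6L+a}{a}\le(8L/a)^{2a}$ elements. For $a=1$ its only directions are $\mathbf 1$ and the coordinate axes.

**Lemma 4.1 (Common Witness).** Let $x\in\mathbb R^L$ and $z_1,\dots,z_K\in\mathbb R^L_+$. There is $y\in\mathbb R_+^L$ with $\|y\|\le600\sqrt{\rho_a}\,\|x\|$ such that, for every $j$, some $v\in\mathcal V_a$ and $s\ge0$ satisfy
$$sv\le y\qquad\text{and}\qquad s\,z_j^\top v\ge z_j^\top x .$$

Think of $x$ as a perturbation of a dominated arm, and of $z_j$ as a facet, not yet ruled out, through which $x$ would escape arm $j$. Each facet may need a different probe. The lemma places all these probes below one short vector $y$. Adding up $K$ separate witnesses would lose a power of $K$.

Non-dominance is easier to certify, since the distance to a convex set is the value of a convex program.

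**Lemma 4.2 (Distance to the Cone).** Let $\varepsilon=2^{-r}$ for an integer $r\ge1$, and let $\eta=\varepsilon/(200KL^2)$. For any $d\in\mathbb R^L$, a deterministic procedure makes $(L\log(K/\varepsilon))^{O(1)}$ comparisons and returns $D$ with
$$\min\{\operatorname{dist}(d,\mathcal C),KL\}-\eta\le D\le\operatorname{dist}(d,\mathcal C).$$

**The Questionnaire.** Take an estimate $\hat M$, a candidate set $\hat{\mathcal P}$, and $\varepsilon,\eta$ as in Lemma 4.2. Put $d_{ij}=\hat M_j-\hat M_i$. For every ordered pair $i\ne j$:

- Ask $d_{ij}-tv$ for all $v\in\mathcal V_a$ and all $t\in\{\eta,2\eta,4\eta,\dots\}$ with $t\le2KL$.
- Apply Lemma 4.2 to $d_{ij}$ and call the result $D_{ij}$.

Let $\mathcal C^{\rm in}\subseteq\mathcal C$ be the polyhedral cone generated by $\mathbb R^L_+$ and the accepted vectors. The *certified region* $\mathcal R$ consists of all $\hat M+\theta$ such that

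- **(R1)** for each $i\notin\hat{\mathcal P}$, some $j\ne i$ has $d_{ij}+\theta_j-\theta_i\in\mathcal C^{\rm in}$;
- **(R2)** for each $i\in\hat{\mathcal P}$ and each $j\ne i$, $\|\theta_j-\theta_i\|<D_{ij}$.

For $n\in(0,\infty)^K$, write $\|\theta\|_n^2=\sum_kn_k\|\theta_k\|^2$.

**Theorem 4.3 (Certified Region).**

1. Every $M'\in\mathcal R$ has $\mathcal P(M',\mathcal C)=\hat{\mathcal P}$.
2. Let $8/(KL)\le n_k\le256K/\varepsilon^2$ for all $k$. Suppose that $\mathcal P(\hat M+\theta,\mathcal C)=\hat{\mathcal P}$ whenever $\|\theta\|_n\le1$. Then $\hat M+\theta\in\mathcal R$ whenever $\|\theta\|_n\le1/(4800\sqrt{\rho_a})$.

Thus any allocation that works for the true cone also works for the certified region, after multiplication by $O(\rho_a)$. The proofs for this subsection are in Appendix B.

### 4.2 Algorithm: Preference Elicit-and-Verify (PreEV)

> **Algorithm 1 (PreEV).** Input: $\delta\in(0,1)$ and $a\in[L]$. Put $\ell=\log(e/\delta)$.
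>
> For $r=1,2,\dots$, with $\varepsilon=2^{-r}$, $\eta=\varepsilon/(200KL^2)$ and $\beta=2KL+3\log(16^r/\delta)$:
>
> 1. **Pilot.** Pull each arm $\lceil\eta^{-2}(2L+3\log(16^rK\ell))\rceil$ times. Let $\hat M$ be the means of these pulls, and $d_{ij}=\hat M_j-\hat M_i$.
> 2. **Screen.** Ask $d_{ij}\pm\varepsilon\mathbf 1$ for all $i\ne j$. Mark $i$ *dominated* if some $d_{ij}-\varepsilon\mathbf 1$ is accepted. Mark $i$ *optimal* if every $d_{ij}+\varepsilon\mathbf 1$ is rejected. If some arm is unmarked, go to the next round. Otherwise let $\hat{\mathcal P}$ be the arms marked optimal.
> 3. **Elicit.** Run the questionnaire. Put $\mathcal R^+=\mathcal R\cup\{M':\|M'-\hat M\|_\infty\le\varepsilon/2\}$.
> 4. **Allocate.** Choose $\hat n\in\{2^s/(KL):s=0,1,\dots\}^K$ of least sum such that $\{M':\|M'-\hat M\|_{\hat n}\le1\}\subseteq\mathcal R^+$.
> 5. **Verify.** Pull each arm $k$ afresh $\lceil16\beta\hat n_k\rceil$ times, and let $\bar M$ be the means of these pulls. If $\|\bar M-\hat M\|_{\hat n}\le1/2$, stop and return $\hat{\mathcal P}$.

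1. **Sampling Rule.** The pilot depends on $\delta$ only through $\log\log(1/\delta)$. The leading cost is verification, whose allocation solves the analogue of (1) for the certified region. The box in $\mathcal R^+$ makes $n_k=4/\varepsilon^2$ feasible before rounding, so we always have
$$\textstyle\sum_k\hat n_k\le8K/\varepsilon^2.\tag{3}$$

2. **Stopping Rule.** The algorithm stops when fresh samples confirm that $M$ lies in $\mathcal R^+$.

3. **Recommendation Rule.** The expert's answers prove that every instance in $\mathcal R^+$ has Pareto set $\hat{\mathcal P}$. This proof is deterministic, so a smaller $\delta$ requires no further comparisons.

## 5 Upper Bound on Sample Complexity

**Theorem 5.1 (Upper Bound).** PreEV is $(1-\delta)$-correct. There is a universal constant $C_1\ge2$ such that, on every instance with $0<\gamma\le1$,
$$\mathbb E[\tau]\le C_1\,\frac{\sqrt{L\max\{a,\log(4K)\}}}{a}\;\mathcal T_{M,\mathcal C}\log\frac1\delta\;+\;\frac{(KL)^{C_1}}{\gamma^2}\log\frac{2\log(e/\delta)}{\gamma}$$
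and
$$\mathbb E[Q]\le K^2\Big(\frac{8L}{a}\Big)^{2a}\Big(L\log\frac{2K}{\gamma}\Big)^{C_1}.$$

The cone need not be polyhedral. Combining this with Theorem 3.1 gives our main result.

**Corollary 5.2 (Exchange Rate).** There are universal constants $c,C>0$ such that the following holds whenever $C\le\rho\le c\sqrt{L/\log(4K)}$.

1. Overhead $\rho$ is achieved by an algorithm that satisfies, for every $\delta$ and on every instance with $0<\gamma\le1$,
$$\mathbb E[Q]\le\exp\big(CL\rho^{-2}\log\rho\big)\,\log^{C}(e/\gamma).$$
2. There is a polyhedral instance with $\gamma\ge1/(3\sqrt L)$ on which every family with overhead $\rho$ satisfies, for all sufficiently small $\delta$,
$$\mathbb E[Q]\ge\exp\big(cL\rho^{-2}\log\rho\big).$$

**Consequences.** *First*, a constant overhead needs $2^{\Omega(L)}$ comparisons. The asymptotic optimality available for known cones is therefore out of reach with polynomial expert effort. *Second*, $a=1$ gives overhead $O(\sqrt{L\log K})$ with $K^2\,\mathrm{poly}(L,\log(K/\gamma))$ comparisons. By Theorems 3.1 and 3.2, this overhead is optimal up to logarithms among algorithms with polynomially many comparisons. By Proposition 3.3, the exponent of $K$ is optimal too.

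## 6 Conclusion and Future Works

We determined how the sample complexity of PrePEx depends on the number of expert comparisons, with bounds that match up to constants in the exponent. The result assumes a noiseless expert and a cone containing the orthant. It concerns the coefficient of $\log(1/\delta)$, and we have not optimised the constants or the additive term. We count samples and comparisons only, and do not claim that Step 4 of PreEV runs in polynomial time. The corresponding trade-offs for narrower cones, correlated objectives and noisy experts remain open.

# Appendix

## A Proofs of Lower Bounds

In this appendix we may assume that $\mathbb E[\tau]$ and $\mathbb E[Q]$ are finite on the instances of Theorems 3.1 and 3.2, so that the algorithm stops almost surely on them.

**Lemma A.1 (Hidden Facets).** Let $\mathcal C'\subseteq\mathcal C$ be monotone cones, and suppose $\mathcal P(M',\mathcal C')\ne\mathcal P(M,\mathcal C)$. Let $E$ be the event that a $(1-\delta)$-correct algorithm returns $\mathcal P(M,\mathcal C)$ without asking any vector of $\mathcal C\setminus\mathcal C'$. If $\mathbb P_{M,\mathcal C}(E)\ge1/2$, then
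$$\sum_k\mathbb E_{M,\mathcal C}[N_k]\,\|M_k-M_k'\|^2\ge\log\frac1{4\delta}.$$

*Proof.* The runs on $(M',\mathcal C)$ and $(M',\mathcal C')$ can be coupled to agree until a vector of $\mathcal C\setminus\mathcal C'$ is asked. Hence $\mathbb P_{M',\mathcal C}(E)=\mathbb P_{M',\mathcal C'}(E)\le\delta$. With the expert fixed at $\mathcal C$, the learner is an ordinary bandit algorithm. Fact D.1 bounds half the sum from below by $\frac12\log\frac1\delta-\log2$. ∎

We apply the lemma with a random cone $\mathcal C'=\mathcal C_S$, independent of the run on $(M,\mathcal C)$. A union bound over the questions gives
$$\mathbb P(\text{some question lies in }\mathcal C\setminus\mathcal C_S)\le\mathbb E[Q]\,\sup_{u\in\mathcal C}\mathbb P_S(u\notin\mathcal C_S).\tag{4}$$

### A.1 Proof of Theorem 3.1

**Step 1: The instance.** Put $d=L-1$ and write vectors as $(x,w)\in\mathbb R^d\times\mathbb R$. For each nonempty $A\subseteq[d]$, take a finite $\frac12$-net of the nonnegative unit vectors supported in $A$. Let $Z$ be the union of these nets, and set
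$$\mathcal C=\{(x,w):\ w\ge0,\ \ z^\top x+w\ge0\text{ for all }z\in Z\}.$$
Using the net for the support of $x_-$, every $(x,w)\in\mathcal C$ satisfies $\|x_-\|\le2w$. Hence $\mathcal C$ contains no line, and it is monotone.

Let $M_1=(0,1)$, $M_2=0$, and $M_k=-(K+1)\mathbf 1$ for $k\ge3$. Perturb arms $1$ and $2$ by at most $1/3$ each, and the others by at most $\sqrt K$ each. Since $\frac23\sqrt2<1$, arm $1$ still dominates every other arm. It also has the strictly largest last coordinate, so the Pareto set remains $\{1\}$.

Weights $w_1=w_2=\frac13$ and $w_k=\frac1{3K}$ in (1) now give $\mathcal T_{M,\mathcal C}\le54$. We also get $\gamma\ge1/(3\sqrt L)$. Exchanging the last coordinates of arms $1$ and $2$ shows that $\gamma\le1$.

**Step 2: A hidden facet.** Put $p=\frac14\sqrt{a/L}$, so that $pd\ge\sqrt{aL}/8$. If $pd<32$, then $\sqrt{L/a}<256$ and the theorem follows from the known-cone bound. So assume $pd\ge32$.

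Let $S$ contain each element of $[d]$ independently with probability $p$, and define the monotone cone
$$\mathcal C_S=\mathcal C\cap\{(x,w):\ \mathbf 1_S^\top x+6\sqrt a\,w\ge0\}.$$
Fix $(x,w)\in\mathcal C$. If $w=0$, then $x\ge0$ and the point lies in $\mathcal C_S$. Otherwise $y=x_-/(2w)$ has norm at most $1$, and leaving $\mathcal C_S$ requires $\mathbf 1_S^\top y>3\sqrt a$. The mean of $\mathbf 1_S^\top y$ is at most $p\sqrt d\le\sqrt a$. By Fact D.2,
$$\mathbb P_S\big((x,w)\notin\mathcal C_S\big)\le p^{4a}=(16L/a)^{-2a}.$$
By (4), some question lies in $\mathcal C\setminus\mathcal C_S$ with probability at most $1/16$.

Chebyshev's inequality gives $\mathbb P(|S|<pd/2)\le1/8$, and the algorithm errs with probability at most $1/8$. So there is a fixed $S$ with $|S|\ge pd/2$ for which the event $E$ of Lemma A.1 has probability at least $1/2$.

**Step 3: The alternative.** Move only arm $2$, to $M_2'=(7\sqrt a\,\mathbf 1_S/|S|,\,0)$. Then $M_1-M_2'\notin\mathcal C_S$, and the arms $k\ge3$ have smaller last coordinates. Hence $2\in\mathcal P(M',\mathcal C_S)$. Moreover,
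$$\|M_2'-M_2\|^2=49a/|S|\le784\sqrt{a/L}.$$
Lemma A.1 gives $\mathbb E[\tau]\ge\frac1{784}\sqrt{L/a}\,\log\frac1{4\delta}$. Since $\mathcal T_{M,\mathcal C}\le54$, the theorem follows. ∎

### A.2 Proof of Theorem 3.2

We first turn a constant-probability bound on short sums into an exponential bound on long sums.

**Lemma A.2.** Let $X_1,X_2,\dots$ be i.i.d. with finite support and $X_1\le h$, where $h\ge0$. Write $Y_m=X_1+\dots+X_m$. If $\mathbb P(Y_t>h)\le e^{-25}$, then $\mathbb P(Y_{rt}>2rh)\le e^{-r}$ for every integer $r\ge1$.

*Proof.* Let $x^*$ be the largest value of $X_1$, and let $p^*$ be its probability. If $p^*\ge e^{-1/t}$, then $Y_t=tx^*$ with probability at least $1/e$. Hence $tx^*\le h$, and $Y_{rt}\le rh$ always.

Otherwise, let $\mathbb P_\lambda$ tilt the law of each $X_i$ by $e^{\lambda x}$. As $\lambda$ runs from $0$ to $\infty$, the KL-divergence of the tilted law from the original moves continuously from $0$ to $\log(1/p^*)>1/t$. Choose $\lambda>0$ at which it equals $1/t$, and put $\mu=\mathbb E_\lambda X_1$. Chernoff's bound with parameter $\lambda$ gives $\mathbb P(Y_{rt}\ge rt\mu)\le e^{-r}$. It remains to show that $t\mu\le2h$.

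Suppose instead that $t\mu>2h$. Then $0<\mu\le h$. Under $\mathbb P_\lambda$, the variables $(h-X_i)/h$ are nonnegative with mean at most $1$. Fact D.3 gives $\mathbb P_\lambda(Y_t>t\mu-h)\ge1/13$, and so $\mathbb P_\lambda(Y_t>h)\ge1/13$. The two laws of $(X_1,\dots,X_t)$ have divergence $1$. Data processing then yields $1\ge25/13-\log2$, which is false. ∎

**Step 1: Families of bundles.** Put $d=t^2$ and $R=t/(12\log d)$. For a tuple $B$ of elements of $[d]$, let $y(B)=\sum_{c\in B}y_c$, counted with multiplicity. A *bundle* is an element of $[d]^t$. We claim that there are families $\mathcal B_1,\dots,\mathcal B_d$ of $O(d)$ bundles each, with two properties.

- **(i)** For all $j$, $y$ and $h$: if $y(B)\le h$ for every $B\in\mathcal B_j$, then a uniformly random bundle has $y(B)>h$ with probability at most $e^{-25}$.
- **(ii)** If $\|y\|\le R$, then at least $d/2$ indices $j$ satisfy $y(B)\le t/2$ for every $B\in\mathcal B_j$.

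Draw all bundles independently and uniformly. Apply Fact D.4 to the multiplicity vectors of the bundles. With $O(d)$ bundles per family, (i) holds with probability at least $1-de^{-d}$.

For (ii), put $v=\lfloor4y_+\rfloor$. Since $y\le(\mathbf 1+v)/4$, it suffices to have $v(B)\le t$. We have $\|v\|\le4R$ and $\|v\|_1\le\|v\|^2\le d$, so there are at most $4^d$ such vectors $v$.

Fix one. Its entries lie in $[0,4R]$, and $\mathbb E\,v(B)=t\|v\|_1/d\le4R$. Hence $\mathbb E\,e^{v(B)/(4R)}\le e^2$, and $\mathbb P(v(B)>t)\le e^2d^{-3}$. For large $d$, a given family therefore contains a bundle with $v(B)>t$ with probability at most $1/d$. More than half the families do so with probability at most $2^dd^{-d/2}$. A union bound over $v$ proves the claim.

**Step 2: The instance.** Write vectors as $(x,w)\in\mathbb R^d\times\mathbb R^d$. Let $\mathcal C$ be defined by
$$w_j\ge0,\qquad x_c+w_j\ge0,\qquad x(B)+w_j\ge0\qquad(j,c\in[d],\ B\in\mathcal B_j).$$
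This cone is monotone and has $O(d^2)$ facets. For $j\in[d]$, let $M_j=(0,w)$ with $w_j=t$ and $w_{j'}=2t^2$ for $j'\ne j$. The other $d$ arms have mean $0$.

We show that every perturbation with $\sum_k\|\theta_k\|^2\le R^2$ leaves the Pareto set equal to $[d]$. An arm $j\in[d]$ remains undominated, because every other arm remains strictly below it in some $w$-coordinate.

Now take $i>d$. At most $64R^2<d/2$ arms have $\|\theta_j\|>1/8$. So some $j\in[d]$ has $\|\theta_j\|\le1/8$ and satisfies (ii) for the $x$-part of $\theta_i$. The difference $(x,w)=M_j+\theta_j-\theta_i$ obeys
$$w_j\ge t-R-\tfrac18,\qquad w_{j'}\ge2t^2-R-\tfrac18\ \ (j'\ne j),\qquad x_c\ge-R-\tfrac18,$$
and $x(B)\ge-\frac58t$ for $B\in\mathcal B_j$. Every other bundle has $x(B)\ge-t(R+\frac18)$. For large $t$ all inequalities of $\mathcal C$ hold, so $j$ dominates $i$.

Thus $\gamma>0$, and uniform weights give $\mathcal T_{M,\mathcal C}\le2K/R^2=576\log^2d$. Raising every $x$-coordinate of arm $i$ by more than $1$ makes it Pareto optimal, so $\gamma\le1$.

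**Step 3: Hidden facets.** Put $r=\lceil\log(16q)\rceil$. Let $S$ be uniform on $[d]^{rt}$, and set
$$\mathcal C_S=\mathcal C\cap\{(x,w):\ x(S)+2rw_j\ge0\text{ for all }j\}.$$
This cone is also monotone with $O(d^2)$ facets.

Fix $(x,w)\in\mathcal C$, and put $y=-x$ and $h=\min_jw_j$. All entries of $y$ are at most $h$. By (i), applied to a minimising index $j$, and by Lemma A.2,
$$\mathbb P_S\big((x,w)\notin\mathcal C_S\big)=\mathbb P\big(y(S)>2rh\big)\le e^{-r}\le\frac1{16q}.$$
By (4), there is a fixed $S$ for which the event $E$ of Lemma A.1 has probability at least $1/2$.

Let $y$ equal $3$ on the coordinates occurring in $S$ and $0$ elsewhere. Then $y(S)=3rt$ and $\|y\|^2\le9rt$. Move a single arm $i>d$ to $(y,0)$. No arm $j\le d$ dominates it under $\mathcal C_S$, since $-3rt+2rt<0$. No arm of mean $0$ dominates it, since $(-y,0)\notin\mathcal C$. Lemma A.1 gives $\mathbb E[N_i]\ge\frac1{9rt}\log\frac1{4\delta}$.

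Summing over the $d$ arms $i>d$ yields $\mathbb E[\tau]\ge\frac t{9r}\log\frac1{4\delta}$. Together with Step 2, this proves the theorem. ∎

### A.3 Proof of Proposition 3.3

We use a Lorentzian analogue of Lenz's construction of many unit distances. Let $\mathcal L=\{(\xi,s)\in\mathbb R^3\times\mathbb R:\|\xi\|\le s\}$. Take as objective axes four linearly independent vectors in the interior of $\mathcal L$. For $g,h\in[K/2]$, place arms at
$$A_g=(\cos g,\sin g,0,0),\qquad B_h=(0,0,\sinh h,\cosh h).$$
The $K^2/4$ differences $B_h-A_g$ lie on distinct boundary rays of $\mathcal L$. Every other difference of two distinct arms lies outside $\mathcal L$.

Let $\mathcal C^+\subseteq\mathcal L$ be generated by the orthant and these rays. For the ray through $(\omega,1)$, where $\|\omega\|=1$, remove from $\mathcal C^+$ the cap $\{\omega^\top\xi>(1-\zeta)s\}$. For small $\zeta>0$ the caps are disjoint and miss the orthant. What remains is a monotone polyhedral cone $\mathcal C$, under which all arms are Pareto optimal and $\gamma>0$.

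Restoring any one cap gives a monotone cone under which some arm is dominated. The two runs agree until a vector in that cap is asked. So on $(M,\mathcal C)$, each cap receives a question with probability at least $1-2\delta$. Summing over the disjoint caps proves the claim. ∎

## B Proofs for the Inner Approximation

### B.1 Proof of Lemma 4.1

**Step 1: Construction.** Since $z_j\ge0$, we may replace $x$ by $x_+$, and we may assume $x\ne0$. By homogeneity, normalise
$$\|x\|^2=X\triangleq L/\rho_a=a\sqrt{L/b}\le L.$$
We must achieve $\|y\|\le600\sqrt L$. Put $u=\lfloor x\rfloor$. Then $x\le\mathbf 1+u$ and $\|u\|_1\le\|u\|^2\le X$.

Let $U_1,\dots,U_L$ be independent and uniform on $(0,1)$. Define
$$H=\frac{6X}a,\qquad\xi_c=\min\Big\{H,\ \frac{96\,b\,u_c}{a\,U_c}\Big\},\qquad y=2\cdot\mathbf 1+6u+12\xi .$$
For $m\ge0$ we have $\mathbb E\min\{H,m/U_c\}^2\le2mH$. Therefore
$$\mathbb E\|\xi\|^2\le1152\,bX^2/a^2=1152L.$$
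With probability at least $1/2$, $\|\xi\|\le48\sqrt L$, and then $\|y\|\le584\sqrt L$. It remains to show that, for each fixed $z\ge0$, a suitable pair $(s,v)$ exists with probability at least $1-1/(4K)$.

**Step 2: Deterministic cases.** If $z^\top\mathbf 1\ge z^\top u$, take $v=\mathbf 1$ and $s=2$.

Otherwise, normalise $z^\top u=1$, so that $z^\top x\le2$. Give coordinate $c$ the mass $p_c=z_cu_c$. Coordinates with $z_c<1/(3X)$ have total mass at most $1/3$. Call each remaining coordinate of positive mass *heavy* if $p_c\ge1/a$, and *light* otherwise. There are at most $a$ heavy coordinates.

If the heavy coordinates have mass at least $1/3$, let $v$ be the restriction of $u$ to them, and take $s=6$. Then $v\in\mathcal V_a$, $sv\le y$ and $s\,z^\top v\ge2$.

**Step 3: The random case.** We may now assume that the light coordinates have mass at least $1/3$. For light $c$, put $h_c=\lceil1/(az_c)\rceil$. Since $1/(az_c)>u_c\ge1$, we have $h_c\le2/(az_c)\le H$. Say that $c$ is *hit* if $\xi_c\ge h_c$. These events are independent, and
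$$\mathbb P(c\text{ is hit})\ge\min\{1,48\,b\,p_c\}.$$

Light coordinates with $48bp_c\ge1$ are always hit. If their mass is at least $1/6$, there are at least $a/6$ of them, because each has mass below $1/a$. Otherwise the other light coordinates have mass at least $1/6$, and the expected number of hits is at least $8b$. By Chernoff's bound, there are then more than $4b$ hits, except with probability $e^{-b}\le1/(4K)$.

In either case, choose $\lceil a/6\rceil$ coordinates that are hit. Let $v_c=h_c$ on them and $v_c=0$ elsewhere. Then $\|v\|_1\le aH\le6L$, so $v\in\mathcal V_a$. Also $v\le\xi$ and $z^\top v\ge1/6$, so $s=12$ works.

The total failure probability, over the norm bound and $z_1,\dots,z_K$, is at most $3/4$. Hence a suitable $y$ exists. ∎

### B.2 Proof of Lemma 4.2

Ask $d+KL\,\mathbf 1$. If it is rejected, monotonicity gives $\operatorname{dist}(d,\mathcal C)\ge KL$, and we return $D=KL$.

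Otherwise, consider the convex body
$$G=\{y:\ d+y\in\mathcal C,\ \|y\|\le4KL^2\}.$$
It contains the unit ball about $y_0=(KL+1)\mathbf 1$, and one comparison decides membership in it. Its point $y^*$ of least norm has $\|y^*\|=\operatorname{dist}(d,\mathcal C)$.

Apply Fact D.5 with $\zeta=\eta/(8KL^2)$, and let $y$ be the output. The $\zeta$-ball about $(1-\zeta)y^*+\zeta y_0$ lies in $G$. Hence
$$\|y^*\|-\zeta\le\|y\|\le\|y^*\|+\zeta(1+\|y_0\|).$$
Return $D=\|y\|-\zeta(1+\|y_0\|)$. The claim follows from $\zeta(2+\|y_0\|)\le\eta$. ∎

### B.3 Proof of Theorem 4.3

Part 1 follows from $\mathcal C^{\rm in}\subseteq\mathcal C$ and $D_{ij}\le\operatorname{dist}(d_{ij},\mathcal C)$. For Part 2, fix $\theta$ with $\|\theta\|_n\le1/(4800\sqrt{\rho_a})$.

**Step 1: Condition (R2).** Let $i\in\hat{\mathcal P}$ and $j\ne i$, and put $m=\max\{n_i^{-1/2},n_j^{-1/2}\}$. By hypothesis, one of these two arms can be moved by any vector of norm at most $m$ without $j$ coming to dominate $i$. Hence $\operatorname{dist}(d_{ij},\mathcal C)\ge m$. The bounds on $n$ give $2\eta\le m\le KL$, so
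$$D_{ij}\ge m/2>2m/4800\ge\|\theta_j-\theta_i\|.$$

**Step 2: A failure of (R1) gives rejected probes.** Suppose (R1) fails at some $i\notin\hat{\mathcal P}$. For each $j\ne i$, separate $d_{ij}+\theta_j-\theta_i$ from the closed cone $\mathcal C^{\rm in}$. This gives $z_j$ such that $z_j^\top x\ge0$ on $\mathcal C^{\rm in}$, so in particular $z_j\ge0$, and
$$z_j^\top d_{ij}<z_j^\top\theta_i+z_j^\top(-\theta_j).\tag{5}$$

Apply Lemma 4.1 to $\theta_i$ and all the $z_j$, and call the result $y_i$. For each $j\ne i$, apply it to $-\theta_j$ and $z_j$, and call the result $y_j$. The matrix $y$ with these columns satisfies $\|y\|_n\le600\sqrt{\rho_a}\|\theta\|_n\le1/8$.

Fix $j\ne i$, and take the probe supplied for the larger term on the right of (5). We obtain $v\in\mathcal V_a$, $s\ge0$ and $k\in\{i,j\}$ with
$$sv\le y_k\qquad\text{and}\qquad z_j^\top(d_{ij}-2sv)<0.$$
Some entry of $v$ is at least $1$, so $2s\le2\|y_k\|\le KL$. The questionnaire therefore contains a step size $t$ with $2s\le t\le4s+\eta$. For this $t$, we have $z_j^\top(d_{ij}-tv)<0$.

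Thus $d_{ij}-tv$ was asked and does not lie in $\mathcal C^{\rm in}$. It must have been rejected, so it lies outside the true cone $\mathcal C$. Since $v\le6L\mathbf 1$, monotonicity gives
$$d_{ij}-4y_i-4y_j-6L\eta\mathbf 1\notin\mathcal C.\tag{6}$$

**Step 3: Rejected probes give a true alternative.** Define
$$M_i''=\hat M_i+4y_i+6L\eta\mathbf 1,\qquad M_j''=\hat M_j-4y_j\quad(j\ne i).$$
By (6), $i\in\mathcal P(M'',\mathcal C)$. On the other hand,
$$\|M''-\hat M\|_n\le4\|y\|_n+6L^{3/2}\eta\sqrt{n_i}\le\tfrac12+\tfrac{96}{200}<1.$$
The hypothesis then forces $\mathcal P(M'',\mathcal C)=\hat{\mathcal P}$, which contradicts $i\notin\hat{\mathcal P}$. ∎

## C Proofs for the Sample Complexity Upper Bound

### C.1 Proof of Theorem 5.1

Write $\mathcal T=\mathcal T_{M,\mathcal C}$.

**Step 1: Correctness.** Suppose the screen passes. If $\|M'-\hat M\|_\infty\le\varepsilon/2$, then $M_j'-M_i'$ lies between $d_{ij}-\varepsilon\mathbf 1$ and $d_{ij}+\varepsilon\mathbf 1$. By monotonicity, $\mathcal P(M',\mathcal C)=\hat{\mathcal P}$. With Theorem 4.3(1), the same holds on all of $\mathcal R^+$.

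Call a verification *good* if $\|\bar M-M\|_{\hat n}\le1/4$. Given the past, $16\beta\|\bar M-M\|_{\hat n}^2$ is at most a $\chi^2$ variable with $KL$ degrees of freedom. By Fact D.6, the verification in round $r$ is good with conditional probability at least $1-16^{-r}\delta$.

If the algorithm stops after a good verification, then $\|M-\hat M\|_{\hat n}\le3/4$. So $M\in\mathcal R^+$, and the answer is correct. The error probability is at most $\sum_r16^{-r}\delta\le\delta$.

**Step 2: Good pilots.** Call a pilot *good* if $\|\hat M_k-M_k\|\le\eta$ for every $k$. By Fact D.6, the pilot in round $r$ is good with conditional probability at least $1-16^{-r}/\ell$. A good pilot has three consequences.

- **(a)** If $\varepsilon\le\gamma/2$, the screen passes. Indeed, shifting one column of $\hat M$ by $\pm\varepsilon\mathbf 1$ gives a matrix within $\varepsilon+\eta<\gamma$ of $M$. Each dominated arm stays dominated when raised, and each optimal arm stays optimal when lowered.
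- **(b)** If the screen passes, then $\hat{\mathcal P}=\mathcal P(M,\mathcal C)$ and $\gamma\ge\varepsilon/2-\eta\ge\varepsilon/4$. This follows from Step 1.
- **(c)** If the screen passes and the verification is good, the algorithm stops. Indeed, (3) gives $\|\hat M-M\|_{\hat n}\le1/4$.

**Step 3: The allocation.** Suppose the pilot is good and the screen passes. Let $w^*$ attain (1), and put $n^\circ_k=\mathcal T(w_k^*+1/K)$. Then $\sum_kn_k^\circ=2\mathcal T$, and every $M'$ with a different Pareto set has $\|M'-M\|_{n^\circ}^2\ge2$.

By (2), (b) and $\gamma\le1$, we have $2/L\le\mathcal T\le32K/\varepsilon^2$. In particular, $\|\hat M-M\|_{n^\circ}\le\sqrt{2\mathcal T}\,\eta\le1/2$. So $n=4n^\circ$ satisfies all hypotheses of Theorem 4.3(2).

The unit ellipsoid about $\hat M$ for the weights $4800^2\rho_an$ therefore lies in $\mathcal R$. Rounding these weights up to the grid at most doubles them. Hence
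$$\textstyle\sum_k\hat n_k\le16\cdot4800^2\,\rho_a\mathcal T.\tag{7}$$

**Step 4: The number of rounds.** Let $r_0=\lceil\log_2(2/\gamma)\rceil$. By (a) and (c), each round $r\ge r_0$ ends the run with conditional probability at least $1-2\cdot16^{-r}$. Thus
$$\mathbb P(\text{round }r+1\text{ starts})\le2\cdot16^{-r}\qquad(r\ge r_0).\tag{8}$$

**Step 5: Samples.** By (3), round $r$ uses at most
$$(KL)^{O(1)}4^r(r+\log\ell)+48\log(1/\delta)\textstyle\sum_k\hat n_k$$
samples, where the second term occurs only if the screen passes. By (8), the first terms have expected sum at most $(KL)^{O(1)}\gamma^{-2}\log(2\ell/\gamma)$.

Consider the second terms in rounds with a bad pilot. By (3), their expected sum is at most
$$\sum_r\frac{16^{-r}}{\ell}\cdot48\ell\cdot8K4^r=O(K).$$
In a round with a good pilot, the second term is $O(\rho_a\mathcal T\log(1/\delta))$ by (7). By (c), each verification after a good pilot ends the run with conditional probability at least $15/16$. The expected number of such verifications is therefore at most $16/15$. Adding the three contributions proves the bound on $\mathbb E[\tau]$.

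**Step 6: Comparisons.** Round $r$ makes at most
$$K^2\Big(2+|\mathcal V_a|\cdot O(r+\log(KL))+\big(L(r+\log K)\big)^{O(1)}\Big)$$
comparisons. Summing over $r$ with (8) proves the bound on $\mathbb E[Q]$. ∎

### C.2 Proof of Corollary 5.2

For Part 1, run PreEV with $a=\lceil C_1^2L/\rho^2\rceil$. In the stated range of $\rho$, we have $\log(4K)\le a\le L$. The overhead is therefore at most $C_1\sqrt{L/a}\le\rho$. Since $K\le e^a$ and $L\le(8L/a)^a$, Theorem 5.1 gives
$$\mathbb E[Q]\le(8L/a)^{O(a)}\log^{O(1)}(e/\gamma).$$
Finally, $a\log(8L/a)=O(L\rho^{-2}\log\rho)$.

For Part 2, use the instance of Theorem 3.1 with $a=c_1^2L/(4\rho^2)$, which lies in $[1,L]$ in the stated range. If $\mathbb E[Q]\le(16L/a)^a$ along some sequence $\delta\to0$, then $\limsup_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)\ge2\rho\,\mathcal T_{M,\mathcal C}$. This contradicts overhead $\rho$. Hence, for all small $\delta$,
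$$\mathbb E[Q]>(16L/a)^a\ge\exp\big(\tfrac12c_1^2L\rho^{-2}\log\rho\big).\qquad∎$$

## D Useful Existing Results

**Fact D.1 (Change of measure; Kaufmann et al., 2016, Lemma 1).** Suppose a bandit algorithm has $\mathbb E_M[\tau]<\infty$, and let $E\subseteq\{\tau<\infty\}$ be determined by its history at time $\tau$. With $\mathrm{kl}$ the binary relative entropy,
$$\tfrac12\sum_k\mathbb E_M[N_k]\|M_k-M_k'\|^2\ge\mathrm{kl}\big(\mathbb P_M(E),\mathbb P_{M'}(E)\big)\ge\mathbb P_M(E)\log\frac1{\mathbb P_{M'}(E)}-\log2.$$

**Fact D.2 (Kearns and Saul, 1998; Berend and Kontorovich, 2013).** Let $\sigma_c$ be independent Bernoulli$(p)$ variables with $0<p<1/2$, and let $\|y\|\le1$. For $t\ge0$,
$$\mathbb P\Big(\sum_cy_c(\sigma_c-p)>t\Big)\le\exp\Big(-t^2\,\frac{\log((1-p)/p)}{1-2p}\Big)\le p^{t^2}.$$
The last step holds because $\log(1-p)+2p\log(1/p)$ is concave and vanishes at both ends of $[0,1/2]$.

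**Fact D.3 (Feige, 2006).** If $W$ is a finite sum of independent nonnegative random variables, each with mean at most $1$, then $\mathbb P(W<\mathbb EW+1)\ge1/13$.

**Fact D.4 (Net theorem; Blumer et al., 1989).** For every $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. For any distribution on $\mathbb R^d$, with probability at least $1-e^{-d}$, a sample of $\lceil C_\alpha d\rceil$ independent points meets every open half-space of probability greater than $\alpha$.

**Fact D.5 (Grötschel et al., 1988, Theorem 4.3.13, for the Euclidean norm).** Let $G\subset\mathbb R^L$ be a convex body given by a membership oracle. Suppose $G$ lies in the ball of integer radius $R$ about the origin and contains the unit ball about a given integer point. For rational $\zeta\in(0,1)$, a deterministic algorithm returns a point $y$ within distance $\zeta$ of $G$, such that $\|y\|\le\|y'\|+\zeta$ for every $y'$ whose $\zeta$-ball lies in $G$. Its number of oracle calls is polynomial in $L$ and the encoding lengths of $R$ and $\zeta$.

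**Fact D.6 (Laurent and Massart, 2000).** A $\chi^2$ variable with $m$ degrees of freedom exceeds $m+2\sqrt{mx}+2x$ with probability at most $e^{-x}$. In particular, it exceeds $2m+3x$ with probability at most $e^{-x}$.
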